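# Effective Bandwidths for Reversible Markov Connections over Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract**

Worst-case guarantees for effective bandwidth treat a connection as one random variable, and so describe a link at one instant. We study independent connections driven by reversible Markov chains, with arbitrary and unrelated time scales, on links that must avoid overflow for $T$ time slots.

We show that the capacity needed by an unbuffered link is given by a convex program, whose constraints say how quickly the connections forget an unusual state. The program is accurate to a factor $1+\epsilon$, plus $\tilde O_\epsilon(\log\log T)$ times the largest rate of a single connection. This holds for every overflow probability $p\le\frac12$, with no assumption on mixing times. The dual of the program is a new additive effective bandwidth.

We obtain algorithms for links with or without buffers. For minimizing the expected peak load on identical links, we give an on-line $O(\log\log T)$-approximation with no restriction on rates. When rates are below capacity by a factor $\tilde\Theta_\epsilon(\log\log T)$, links enlarged by a factor $1+\epsilon$ let us match the optimal knapsack value, and the optimal number of bins up to an additive $(\log T)^{O_\epsilon(1)}$.

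The factor $\log\log T$ is optimal for rules that give each connection one fixed number. Without reversibility, such rules lose $\Omega(\log T/\log\log T)$ for constant $p$.

## 1 Introduction

**Motivation and previous work.** An effective bandwidth replaces a bursty connection by a number, so that admission can be decided by addition [15, 16]. Kleinberg, Rabani and Tardos [17] asked whether this method is near-optimal on every instance. They describe two standard models of a connection, a random variable and a finite-state Markov chain, and they analyze the first. Their main result is a constant-factor approximation for load balancing. Later work obtained approximation schemes in various settings [10, 20], treated unrelated machines [12] and structured set systems [13], and allowed a job to reserve several machines [1]. In all of these the size of an item is drawn once.

One draw is not enough when a link must work throughout a session. Two connections may have the same distribution of rates, although one changes state hourly and the other every microsecond. Fast connections have many chances to peak together, and slow ones have few. A single connection may also vary on many time scales at once.

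Queueing theory has effective bandwidths for Markov sources in several limits: large buffers [9], many sources [5], and widely separated time scales [23]. These results concern the steady state, and do not give approximation ratios. The best general ratio we know for a horizon of $T$ slots on $m$ links comes from treating each link in each slot as a separate resource. The framework of Eberle et al. [8] then gives $O(\log(mT)/\log\log(mT))$ off-line and $O(\log(mT))$ on-line. For arbitrary time-dependent demands little more can be expected, because the problem contains vector scheduling [21]. We show that reversibility improves the dependence on $T$ exponentially.

**Problems studied in this paper.** A *connection* has a finite set of states. In slot $u=1,2,\ldots$ it draws a pair $Y(u)=(X(u),Z(u))$ from a finite distribution determined by its previous state $Z(u-1)$. Here $X(u)\ge0$ is its *rate* and $Z(u)$ is its new state. Let $P$ be the transition matrix of $Z$. The initial state $Z(0)$ has a stationary distribution $\pi$, of full support. Different connections are always independent.

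A connection is *reversible* if $\pi(z)P(z,z')=\pi(z')P(z',z)$ for all $z,z'$. This covers all two-state sources and all birth-and-death sources. It also covers on-off sources whose periods are mixtures of geometric distributions, which are used to approximate heavy tails. We do not require irreducibility.

For a set $S$ of connections, let $A_S(I)$ be their total traffic in an interval $I\subseteq\{1,\ldots,T\}$. Given an integer delay $D\ge0$, the *load* of $S$ is
$$M_D(S)=\max_I\frac{A_S(I)}{|I|+D}.$$
This is the least $c$ such that a link of rate $c$, with an initially empty buffer of size $cD$, loses nothing. Without a buffer the load is the peak rate,
$$M(S)=M_0(S)=\max_{u\le T}\sum_{j\in S}X_j(u).$$
Given $0<p\le\frac12$, we say that $S$ *fits in capacity $c$* if $\Pr[M_D(S)>c]\le p$. We consider the three problems of [17], which are the case $T=1$, $D=0$.

*Load balancing.* Partition the connections into $S_1,\ldots,S_m$, where $m\ge2$, to minimize $\mathrm E[\max_iM_D(S_i)]$.

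*Bin packing.* Partition the connections into as few sets as possible, each fitting in capacity 1.

*Knapsack.* Given nonnegative values, find a most valuable set that fits in capacity 1.

For the algorithms, rates are integers (cells per slot) before normalization. *Polynomial time* means polynomial in the input length, the largest rate, $D$, and $\log T$. The horizon may therefore be exponentially long.

### 1.1 Our Results

Our bounds depend on $T$ and $p$ through
$$\kappa=\log_2\Big(2+\frac{\ln T}{\ln p^{-1}}\Big).$$
This is $O(\log\log T)$, and it decreases as $p$ gets smaller.

**The capacity of a link.** Let $\mu$ be the distribution of $Y(1)$ for a given connection. A *tilt* is any distribution $\nu$ on the support of $\mu$. Write $\nu_Z$ for its marginal on states, and put
$$H_0(\nu)=\mathrm{KL}(\nu\,\|\,\mu),\qquad H_t(\nu)=\mathrm{KL}(\nu_ZP^t\,\|\,\pi)\quad(t\ge1),$$
where KL is relative entropy. Thus $H_t$ measures how unusual the connection still looks $t$ slots later. Define
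$$\Phi^*(S)=\max\Big\{\sum_{j\in S}\mathrm E_{\nu_j}[X_j]\ :\ \sum_{j\in S}H_t(\nu_j)\le\ln\frac{3T}{p(t+1)}\ \text{ for }0\le t<T\Big\}.\tag{1}$$
Let $C_p(S)$ be the least capacity in which $S$ fits when $D=0$. Our main result, Theorem 4.2, says that for reversible connections with rates at most $s$, and for $0<\epsilon\le1$,
$$C_p(S)\ \le\ \Phi^*(S)\ \le\ (1+\epsilon)\,C_p(S)+O(\epsilon^{-7}s\,\kappa\log2\kappa).$$
The implied constant is absolute. An additive error of order $s\kappa$ does occur.

**Load balancing.** For reversible connections with arbitrary rates, and any $D$, we give an on-line $O(\kappa)$-approximation, where $\kappa$ is evaluated at $p=1/m$ (Theorem 3.7). The ratio is constant when $T\le m^{O(1)}$. In particular, the case $T=1$ is the constant-factor guarantee of [17].

The algorithm gives each connection one number, independently of the other connections. Section 2 shows that admission rules of this kind must lose a factor $\Omega(\kappa)$ in capacity, even for two-state sources. We do not know whether some other algorithm achieves a constant ratio for all reversible connections.

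**Bin packing and knapsack.** When rates are small, we can remove the factor $\kappa$ by letting each link choose its effective bandwidth function from a short list. For reversible connections with rates at most $s$, and any $D$, we use links of capacity $1+\epsilon+O(\epsilon^{-7}s\kappa\log2\kappa)$. In polynomial time we then match the optimal knapsack value, and the optimal number of bins up to an additive $2^{\mathrm{poly}(1/\epsilon)\kappa}$ (Theorems 5.3 and 5.4).

For comparison, packing by mean rates, as in Section 6 of [17], would need $s=O(1/\log(T/p))$ here. Our requirement on $s$ is exponentially weaker in $T$, and does not become stronger as $p\to0$.

### 1.2 Connections with Extremes of Random Processes

The two halves of our analysis adapt known probabilistic methods. One studies the state at the first overflow, as in the potential theory of Markov chains [4]. The other is a second moment argument with a barrier, as in Bramson's work on branching Brownian motion [6]. Nested entropy constraints like those in (1) appear in Derrida's generalized random energy model [7], where the hierarchy is given in advance. Exceptional times for resampled independent variables are studied in [3].

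To our knowledge, the uniform comparison between (1) and the peak of a sum of arbitrary reversible chains is new, as are its algorithmic consequences. The outline of the load balancing algorithm, including doubling and the treatment of exceptional rates, is from [17].

## 2 Preliminary Results and Examples

Until Section 3.2 we take $D=0$. For a function $\gamma$ on connections, we write $\gamma(S)=\sum_{j\in S}\gamma(j)$.

Consider a class of connections with rates in $[0,1]$. A *single-number rule of stretch $\sigma$* is a function $\gamma\ge0$ on the class, possibly depending on $T$ and $p$, such that for every $S$,
$$C_p(S)\le1\ \Longrightarrow\ \gamma(S)\le1\ \Longrightarrow\ C_p(S)\le\sigma.$$
A connection that is always on shows that $\sigma\ge1$. So we need to prove the next two bounds only when they exceed a large constant.

**Theorem 2.1** *Every single-number rule for two-state on-off connections has stretch $\Omega(\kappa)$.*

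*Proof.* We construct $r$ types of connection with two properties. First, $r$ copies of any one type fit in capacity 1. Second, one copy of each type gives peak $r$ with probability more than $\frac12$. The first property forces $\gamma\le1/r$ on every type, and the second then forces $\sigma\ge r$.

Let $N_1=\lceil8r/p\rceil^{20}$ and $N_k=N_{k-1}^{16}$. We can choose $r=\Omega(\kappa)$ with $N_r\le T$. In each slot, type $k$ redraws its state with probability $f_k=N_k/T$. A fresh state is on, with rate 1, with probability $q_k=N_k^{-3/4}$.

Two copies of type $k$ can first be on together only in slot 1 or in a slot where one of them redraws. So they are ever on together with probability at most $(1+2N_k)q_k^2\le3N_1^{-1/2}\le p/r^2$. This gives the first property.

For the second, let $U$ count the slots in which all $r$ types are on. Then
$$\frac{\mathrm E[U^2]}{\mathrm E[U]^2}\le\frac1{T^2}\sum_{u,u'}\prod_k\Big(1+\frac{(1-f_k)^{|u-u'|}}{q_k}\Big).$$
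Expand the product, and group its terms by the largest index $k$ that they use. We have $\prod_{l\le k}q_l^{-1}\le N_k^{4/5}$ and $\sum_{u'}(1-f_k)^{|u-u'|}\le2T/N_k$. The ratio is therefore at most $1+\sum_k2^kN_k^{-1/5}<2$, and $\Pr[U>0]>\frac12$. ∎

**Theorem 2.2** *Let $T\ge3$. A single-number rule has stretch $\Omega(\log T/(\log p^{-1}+\log\log T))$ in each of the following cases.*

*(i) It applies to all connections with rates in $\{0,1\}$, reversible or not.*

*(ii) It applies to two-state on-off connections and depends only on the distribution of $X(1)$.*

*Proof.* (i) Take the first $r$ primes above $r^2/p$. For each, take a connection that moves around a cycle of that length and is on in one position. Among $r$ copies of one type, two have the same phase with probability at most $p$. The product of the primes is $(r/p)^{O(r)}$, which is at most $T$ for some $r$ of the stated order. By the Chinese remainder theorem, the $r$ different types are then certain to be on together. We conclude as before.

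(ii) Let $q=p/r$. Consider a connection that is on with probability $q$ and never changes state. Since $r$ copies fit in capacity 1, it has $\gamma\le1/r$. The connection that redraws its state in every slot has the same $\gamma$. If $Tq^r\ge1$, then $r$ copies of the latter have peak $r$ with probability at least $1-1/e$. ∎

**The Effective Bandwidth We Use.** We keep only a few of the constraints in (1). Given $0<\epsilon\le1$ and $\rho\ge1$, define *scales*
$$w_k=(1+\epsilon)^k\ln\frac{3\rho}p,\qquad t_k=\lceil Te^{w_0-w_k}\rceil-1\qquad(0\le k\le K),$$
where $K$ is the least positive integer with $w_K\ge w_0+\ln T$. The parameter $\rho$ leaves room for a union bound in Section 5. We have $K=O(\kappa/\epsilon)$, $t_0=T-1$ and $t_K=0$. For $1\le k\le K$,
$$\ln\frac{3\rho T}{p(t_k+1)}\le w_k,\qquad t_{k-1}+1\le2Te^{w_0-w_{k-1}}.\tag{2}$$

Let $\Phi(S)$ be the maximum of $\sum_j\mathrm E_{\nu_j}[X_j]$ subject to $\sum_jH_{t_k}(\nu_j)\le w_k$ for $1\le k\le K$. By (2), $\Phi^*(S)\le\Phi(S)$. For $\lambda\in\mathbb R_{\ge0}^K$, write $|\lambda|=\sum_k\lambda_k$, and define the *effective bandwidth* of connection $j$ by
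$$\beta_\lambda(j)=\max_\nu\Big\{\mathrm E_\nu[X_j]-\sum_{k=1}^K\lambda_k\frac{H_{t_k}(\nu)}{w_k}\Big\}.\tag{3}$$
It lies between the mean rate and the largest rate of $j$, and it is nonincreasing in $\lambda$. For $T=1$ it equals $\theta^{-1}\ln\mathrm E[e^{\theta X_j}]$ with $\theta=w_1/\lambda_1$, which is Hui's definition [15].

**Proposition 2.3** $\Phi(S)=\min_{\lambda\ge0}\{|\lambda|+\beta_\lambda(S)\}$.

*Proof.* Each $H_t$ is convex and continuous, and the tilts $\nu_j=\mu_j$ satisfy every constraint strictly. So Lagrange duality applies, and the Lagrangian separates over the connections. ∎

Convexity has a second consequence that we use. *Diluting* $\nu$ by $\eta\in[0,1]$ means replacing it by $\eta\nu+(1-\eta)\mu$. This multiplies each $H_t$ by at most $\eta$, and keeps at least an $\eta$ fraction of the mean rate.

Equation (3) is a concave maximization over the outcomes of one connection. Repeated squaring gives the matrices $P^{t_k}$ to $b$ bits in time polynomial in $b$, $\log T$ and the size of $P$. Hence $\beta_\lambda(j)$ can be computed to any polynomial number of bits by the ellipsoid method [11]. Our algorithms tolerate a total additive error of $\epsilon$ in these numbers, so we treat them as exact.

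We close with two standard estimates. Part (a) of the first is the argument of Hoffmann-Jørgensen [14].

**Lemma 2.4** *Suppose that all rates in $S$ are at most $s$, and let $M=M(S)$.*

*(a) If $\Pr[M>s]\le p$, then $\Pr[M>2is]\le p^i$ for all integers $i\ge1$.*

*(b) For $x>y\ge0$, we have $\Pr[M\le y]\Pr[M\ge x]\le\exp(-(x-y)^2/(4sx))$.*

*Proof.* (a) Reveal the connections one at a time until their peak exceeds $s$. It is then at most $2s$. For $M>2is$, the unrevealed connections must have peak above $2(i-1)s$. Use independence and induction.

(b) Talagrand's inequality [22] states that in a product space $\Pr[\mathcal A]\Pr[d(\cdot,\mathcal A)\ge z]\le e^{-z^2/4}$, where
$$d(\omega,\mathcal A)=\sup_{\|\alpha\|_2\le1}\ \min_{\omega'\in\mathcal A}\sum_{j:\omega_j\ne\omega'_j}|\alpha_j|.$$
Let $\omega_j$ be the trajectory of connection $j$, and let $\mathcal A=\{M\le y\}$. Suppose that $M(\omega)=x'\ge x$ is attained in slot $u$. Take $\alpha_j$ proportional to $X_j(u)$. Since $\sum_jX_j(u)^2\le sx'$, we get $d(\omega,\mathcal A)\ge(x'-y)/\sqrt{sx'}\ge(x-y)/\sqrt{sx}$. ∎

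**Lemma 2.5** *Let $H=\mathrm{KL}(\nu\|\nu')<\infty$, and let $\xi$ be the value of $\ln(d\nu/d\nu')$ at a point drawn from $\nu$. For $L\ge1$,*
$$\Pr[\xi>L]\le\frac H{\max\{L-1,\,L/3\}},\qquad\mathrm E[\min\{\xi,0\}^2]\le2H,\qquad\mathrm E[\min\{\xi,L\}^2]\le3LH.$$

*Proof.* Let $\psi(y)=e^{-y}-1+y\ge0$. Since $\mathrm E[\xi]=H$ and $\mathrm E[e^{-\xi}]\le1$, we have $\mathrm E[\psi(\xi)]\le H$. For $y\le0$ we have $\psi(y)\ge y^2/2$. For $y\ge0$ the function $\psi$ is increasing and is at least $\max\{y-1,\,y^2/(2+y)\}$. All three bounds follow. ∎

## 3 Stochastic Load Balancing

### 3.1 The Algorithm for Unbuffered Links

Let $\beta$ denote the effective bandwidth (3) with $\epsilon=\rho=1$ and $\lambda_k=576$ for all $k$. Thus $w_k=2^k\ln(3/p)$ and $K=O(\kappa)$. The algorithm uses $p=1/m$.

The algorithm works in iterations, each with an estimate of the optimum. The first estimate is the expected peak of the first nonzero connection, which is a lower bound on the optimum. Within an iteration, rates are scaled so that the estimate is 1.

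The *normal part* of connection $j$ has the same states as $j$, and has rate $X_j(u)\mathbf 1[X_j(u)\le1]$. The remaining rate is *exceptional*. Let $R_j$ be the largest exceptional rate of $j$ in the $T$ slots. Its distribution can be computed by matrix powering. When connection $j$ arrives, we proceed as follows.

(1) Choose the link on which the normal parts assigned in this iteration have the smallest total $\beta$.

(2) The iteration **fails** if adding the normal part of $j$ would raise that total above 75. It also fails if the sum of $\mathrm E[R_i]$ over this iteration, including $j$, exceeds 1.

(3) If the iteration fails, double the estimate and present $j$ to a new iteration. Otherwise assign $j$ to the chosen link.

**Lower Bounding the Optimal Solution.** We first show that if the connections forget a tilt quickly enough, then the rates typical of that tilt are actually reached. This part does not use reversibility.

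We regard $S$ as one connection, with product state space and with $\mu$, $\pi$ and $P$ the corresponding products. For a tilt $\nu$, let $h_0=d\nu/d\mu$, and let $h_t=d(\nu_ZP^t)/d\pi$ for $t\ge1$. Write $\Pr_\nu$ for the process in which $Y(1)$ has distribution $\nu$ and later slots follow the usual rule. Define
$$\xi_0=\ln h_0(Y(1)),\qquad\xi_t=\ln h_t(Z(1+t))\quad(t\ge1).$$
Under $\Pr_\nu$, Lemma 2.5 applies to $\xi_t$ with $H=H_t(\nu)$. If $\nu$ is a product of tilts $\nu_j$, then $\xi_t$ is a sum of independent terms, one for each connection, and $H_t(\nu)=\sum_jH_t(\nu_j)$.

**Lemma 3.1** *Take the scales for any $\epsilon$ and $\rho$, and any real numbers $x,a_1,\ldots,a_K$. Let $G$ be the event that the total rate in slot 1 exceeds $x$ and that $\xi_{t_k}\le a_k$ for all $1\le k\le K$. Then*
$$\Pr[M(S)>x]\ \ge\ \frac{\Pr_\nu[G]^2}{4\sum_{k=1}^Ke^{a_k+w_0-w_{k-1}}}.$$

*Proof.* Run the stationary process indefinitely. Let $G_u$ be the event $G$ shifted to begin in slot $u$. Put
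$$U_u=h_0(Y(u))\,\mathbf 1[G_u],\qquad U=\sum_{u=1}^TU_u.$$
Then $\mathrm E[U]=T\Pr_\nu[G]$, and $U>0$ implies $M(S)>x$.

Assign a scale to each lag $0\le d<T$. Lag 0 gets scale $K$, and lag $d\ge1$ gets the scale $k$ with $t_k<d\le t_{k-1}$. We claim that $\mathrm E[U_1U_{1+d}]\le e^{a_k}$.

If $t_k=0$, then $U_1\le e^{a_k}$ and $\mathrm E[U_{1+d}]\le1$. Otherwise let $t=t_k$, and note that
$$U_1U_{1+d}\le h_0(Y(1))\cdot\mathbf 1[h_t(Z(1+t))\le e^{a_k}]\cdot h_0(Y(1+d)).$$
Given $Z(1+t)$, the first and last factors are independent, and the first has conditional expectation $h_t(Z(1+t))$. So the expectation is at most $e^{a_k}\mathrm E[h_0(Y(1+d))]=e^{a_k}$. This proves the claim.

At most $t_{k-1}+1$ lags have scale $k$. By stationarity and (2),
$$\mathrm E[U^2]\le2T\sum_k(t_{k-1}+1)e^{a_k}\le4T^2\sum_ke^{a_k+w_0-w_{k-1}}.$$
Now use $\Pr[U>0]\ge\mathrm E[U]^2/\mathrm E[U^2]$. ∎

**Lemma 3.2** *For any $p\le\frac12$, if all rates in $S$ are at most 1 and $\Pr[M(S)>1]\le p$, then $\beta(S)\le36$.*

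*Proof.* For a product tilt $\nu$, let $V$ be its total mean rate and let $c=\sum_kH_{t_k}(\nu)/w_k$. We first show that $c\le\frac1{16}$ implies $V\le36$.

Suppose that $c\le\frac1{16}$ and $V>36$. Take $x=18$ and $a_k=1+w_k/4$. By Lemma 2.5, some $\xi_{t_k}$ exceeds $a_k$ with probability at most $4c\le\frac14$. The total rate in slot 1 has variance at most $V$, so it is at most 18 with probability at most $4/V<\frac14$. Hence $\Pr_\nu[G]\ge\frac12$.

We have $a_k+w_0-w_{k-1}=1+w_0-w_k/4$. Also $\sum_{k\ge1}e^{-w_k/4}<1$, since $w_0\ge\ln6$. Lemma 3.1 now gives
$$\Pr[M(S)>18]\ge\frac p{48e}>p^9,$$
which contradicts Lemma 2.4(a).

If $c>\frac1{16}$, dilute every $\nu_j$ by $1/(16c)$. The case just proved gives $V\le576c$. In both cases $V-576c\le36$, and $\beta(S)$ is the maximum of $V-576c$ over product tilts. ∎

**Lemma 3.3** *If an iteration fails, then every assignment has expected maximum load at least half the estimate of that iteration.*

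*Proof.* Suppose first that $\sum_j\mathrm E[R_j]>1$. Let $F(y)=\sum_j\Pr[R_j>y]$, which is constant on $[0,1]$. By independence,
$$\Pr[\max_jR_j>y]\ge1-e^{-F(y)}\ge\tfrac12\min\{1,F(y)\}.$$
If $F(0)\ge1$, integrate over $[0,1]$. Otherwise integrate over all $y\ge0$. Either way $\mathrm E[\max_jR_j]\ge\frac12$.

In the other case, the normal parts have total $\beta$ above $74m$, because each has $\beta\le1$. Given any assignment, repeatedly remove from a link a group of normal parts with total $\beta$ in $(36,37]$. At most 36 is left on each link, so we obtain at least $m$ disjoint groups. By Lemma 3.2, each has peak above 1 with probability more than $1/m$. The groups are independent, so the maximum load exceeds 1 with probability at least $1-1/e$. ∎

**Upper Bounding the Solution Obtained.** The next lemma is a converse to Lemma 3.1: the state at the first overflow is forgotten quickly. It is the only step in which we use reversibility directly.

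**Lemma 3.4** *Let $S$ consist of reversible connections, and let $\alpha=\Pr[M(S)>x]>0$. There are tilts $\nu_j$ with $\sum_j\mathrm E_{\nu_j}[X_j]>x$ and*
$$\sum_jH_t(\nu_j)\le\ln\frac{3T}{\alpha(t+1)}\qquad\text{for all }0\le t<T.$$

*Proof.* Let $\tau$ be the first slot in which the total rate exceeds $x$. Let $\nu$ be the distribution of $Y(\tau)$ given $\tau\le T$, and let $\nu_j$ be its marginals. Their total mean rate exceeds $x$.

The marginals of $\nu_ZP^t$ are $(\nu_j)_ZP_j^t$. Relative entropy with respect to a product distribution is at least the sum of the relative entropies of the marginals. So $\sum_jH_t(\nu_j)\le H_t(\nu)$, and it suffices to bound the latter.

We have $\alpha\nu(y)\le\sum_{u\le T}\Pr[Y(u)=y]=T\mu(y)$. This settles $t=0$.

For $t\ge1$, let $h=d\nu_Z/d\pi$. By reversibility, $P$ is a self-adjoint contraction on $L^2(\pi)$, and $\nu_ZP^i$ has density $P^ih$. On the event $\tau\le T$, count the visits to a state $z$ in slots $\tau,\ldots,\tau+2t$. All these slots lie among the first $T+2t$. The strong Markov property therefore gives
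$$\alpha\sum_{i=0}^{2t}(P^ih)(z)\,\pi(z)\le(T+2t)\,\pi(z).$$
Since $h$ is a probability density,
$$(t+1)\|P^th\|_2^2\le\sum_{i=0}^t\|P^ih\|_2^2=\Big\langle h,\sum_{i=0}^tP^{2i}h\Big\rangle\le\frac{3T}\alpha.$$
Finally, $H_t(\nu)\le\ln\|P^th\|_2^2$ by Jensen's inequality. ∎

**Lemma 3.5** *For reversible connections, any $p\le\frac12$, and any $y\ge0$,*
$$\Pr[M(S)>\beta(S)+576(K+y)]\le p\,e^{-yw_0}.$$

*Proof.* Suppose not. Lemma 3.4 and (2) give tilts with total mean rate above $\beta(S)+576(K+y)$, and with $\sum_jH_{t_k}(\nu_j)\le w_k+yw_0$ for all $k$. By (3), their total mean rate is at most
$$\beta(S)+576\sum_{k=1}^K(1+2^{-k}y)\le\beta(S)+576(K+y).$$
This is a contradiction. ∎

Lemmas 3.2 and 3.5 show that $\beta/36$ is a single-number rule of stretch $36+576K$. Together with Theorem 2.1, this gives the following.

**Corollary 3.6** *The optimal stretch of a single-number rule for reversible connections with rates in $[0,1]$ is $\Theta(\kappa)$.*

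**Theorem 3.7** *For reversible connections and any delay $D$, load balancing has a deterministic polynomial-time on-line algorithm with approximation ratio $O(\log(2+\log T/\log m))$.*

*Proof for $D=0$.* Consider the connections assigned in one iteration. By Lemma 3.5 and a union bound over the links, their normal parts exceed $75+576(K+y)$ on some link with probability at most $e^{-y}$. Their exceptional parts add at most $\sum_j\mathrm E[R_j]\le1$ to the expected maximum. So the iteration contributes $O(K)$ times its estimate.

By Lemma 3.3, the last estimate is at most 4 times the optimum. The estimates therefore sum to at most 8 times the optimum. Since load is subadditive, the result follows. ∎

### 3.2 Extension to Buffered Links

For $\ell\le T$, the *$\ell$-block version* of a connection takes $\ell$ steps in each slot. Its rate is the traffic in those steps divided by $\ell+D$, and its horizon is $\lfloor T/\ell\rfloor$. Its transition matrix $P^\ell$ is reversible, and its largest rate is no greater than before. Its description can be computed by dynamic programming, in time polynomial in $\ell$. Let $M^\ell(S)$ be the peak of the block versions. Clearly $M^\ell(S)\le M_D(S)$.

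*Proof of Theorem 3.7 for general $D$.* Run the algorithm on the block versions with $\ell=\min\{T,D+1\}$. If $T\le D$, then $M_D\le2M^\ell$, and we are done.

Otherwise $\ell=D+1$. Cover the horizon by the $\lfloor T/\ell\rfloor$ full blocks and one more block consisting of the last $\ell$ slots. Let $\hat M$ be the largest value of $A_S(J)/(\ell+D)$ over these blocks $J$. Any interval $I$ is covered by at most $|I|/\ell+2$ blocks, so
$$A_S(I)\le2(|I|+2\ell)\hat M\le6(|I|+D)\hat M.$$
The extra block has the same distribution as the first. Hence every assignment satisfies
$$\mathrm E[\max_iM^\ell(S_i)]\le\mathrm E[\max_iM_D(S_i)]\le12\,\mathrm E[\max_iM^\ell(S_i)].\qquad∎$$

## 4 The Capacity of a Single Link

In this section $D=0$. Lemma 3.2 loses a factor $K$ because it shares one entropy budget among all the scales. We now show that each scale can use nearly its whole budget at the same time.

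The difficulty is that $\xi_{t_k}$ need not be concentrated, since one connection may contribute much of it. However, the expected number of connections that do so is small. We discard those that are likely to, and condition on none of the others doing so. The scales will absorb the cost of this conditioning.

**Lemma 4.1** *Let $S$ consist of reversible connections with rates at most $s$. Take the scales for $\epsilon\le\frac1{26}$ and $\rho\ge1$, and put*
$$W=\frac{3K\ln(8K)}{\epsilon^4}+\frac{\ln(3\rho)}\epsilon.$$
*Then $\Pr[M(S)>\Phi(S)]\le p/\rho$, and $C_p(S)\ge(1-13\epsilon)\Phi(S)-6sW/\epsilon$.*

*Proof.* If the first claim failed, Lemma 3.4 and (2) would give feasible tilts with value above $\Phi(S)$.

For the second claim, let $\delta=\epsilon^2/\ln(8K)$ and $\Lambda=3K/\delta$, so that $W=\Lambda/\epsilon^2+\ln(3\rho)/\epsilon$. Put $\Delta=0$ if $\ln p^{-1}\ge W$, and $\Delta=W$ otherwise. Let $v_k=w_k+\Delta$. Then $v_k\ge W$ and $v_k\le(1+\epsilon)v_{k-1}$.

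Take optimal tilts for $\Phi(S)$ and dilute each by $1-11\epsilon$. The resulting tilts $\nu_j$ have total mean rate at least $(1-11\epsilon)\Phi(S)$. Writing $H_{jk}=H_{t_k}(\nu_j)$, we have
$$\sum_jH_{jk}\le(1-11\epsilon)v_k.\tag{4}$$
We work under the product of these tilts. Let $\xi_{jk}$ be the contribution of connection $j$ to $\xi_{t_k}$.

*Removing large contributions.* Let $L_k=\delta v_k\ge1$. Let $B_j$ be the event that $\xi_{jk}>L_k$ for some $k$, and let $b_j$ be its probability. By Lemma 2.5,
$$\sum_jb_j\le\sum_k3v_k/L_k=\Lambda.$$
Discard the connections with $b_j>\epsilon$. There are at most $\Lambda/\epsilon$ of them, and discarding them can only lower the peak. From now on, $\nu$ and all sums over $j$ refer to the remaining connections.

With probability at least $e^{-2\Lambda}$, none of the remaining $B_j$ occurs. Write $\Pr^*$ and $\mathrm E^*$ for $\Pr_\nu$ conditioned on this event. The connections are still independent under $\Pr^*$.

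*Staying below the barrier.* Fix $j$ and $k$. Let $\zeta=\min\{\xi_{jk},L_k\}$, which equals $\xi_{jk}$ outside $B_j$. We have $\mathrm E[\zeta]\le H_{jk}$. By the Cauchy–Schwarz inequality and Lemma 2.5,
$$\mathrm E[\zeta\,\mathbf 1[\overline{B_j}]]\le H_{jk}+\sqrt{2b_jH_{jk}}\le(1+\epsilon)H_{jk}+\frac{b_j}{2\epsilon}.$$
Let $\theta=\epsilon/L_k$. Lemma 2.5 also gives $\theta\,\mathrm E[\zeta^2]\le3\epsilon H_{jk}$. Since $e^y\le1+y+y^2$ for $y\le1$,
$$\mathrm E^*[e^{\theta\xi_{jk}}]\le1+\frac\theta{1-\epsilon}\Big((1+4\epsilon)H_{jk}+\frac{b_j}{2\epsilon}\Big)\le\exp\Big(\theta\big((1+6\epsilon)H_{jk}+b_j/\epsilon\big)\Big).$$
Multiply over $j$, and use (4) and $\Lambda/\epsilon\le\epsilon v_k$. This gives $\mathrm E^*[e^{\theta\xi_{t_k}}]\le e^{\theta(1-4\epsilon)v_k}$. With $a_k=(1-3\epsilon)v_k$, Markov's inequality yields
$${\Pr}^*[\xi_{t_k}>a_k]\le e^{-\theta\epsilon v_k}=e^{-\epsilon^2/\delta}=\frac1{8K}.\tag{5}$$

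*Keeping the rate.* Let $V$ be the mean total rate in slot 1 under $\Pr^*$. Discarding connections costs at most $s\Lambda/\epsilon$, and conditioning costs at most $s\sum_jb_j$. So $V\ge(1-11\epsilon)\Phi(S)-2s\Lambda/\epsilon$. Set
$$x=(1-\epsilon)V-s/\epsilon\ \ge\ (1-12\epsilon)\Phi(S)-3s\Lambda/\epsilon.\tag{6}$$
Under $\Pr^*$ the total rate has variance at most $sV$. It is therefore at most $x$ with probability at most $sV/(\epsilon V+s/\epsilon)^2\le\frac14$. Together with (5), this shows that the event $G$ of Lemma 3.1 has $\Pr_\nu[G]\ge\frac12e^{-2\Lambda}$.

*The probability of overflow.* We have $a_k\le(1-2\epsilon)v_{k-1}$ and $w_0-w_{k-1}=v_0-v_{k-1}$. Hence $a_k+w_0-w_{k-1}\le(1-2\epsilon)v_0$. Lemma 3.1 gives
$$\Pr[M(S)>x]\ \ge\ \frac{e^{-4\Lambda}e^{-(1-2\epsilon)v_0}}{16K}\ >\ 3\rho\,e^{-v_0}=p\,e^{-\Delta}.$$
The strict inequality holds because $2\epsilon v_0\ge2\Lambda/\epsilon+2\ln(3\rho)$, which exceeds $4\Lambda+\ln(16K)+\ln(3\rho)$.

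If $\Delta=0$, then $C_p(S)>x$, and (6) completes the proof. Otherwise $\Pr[M(S)>x]>e^{-2W}$. Let $y=C_p(S)$, so that $\Pr[M(S)\le y]\ge\frac12$. If $x>y$, Lemma 2.4(b) gives $(x-y)^2\le12sxW$, and so $x-y\le\epsilon x+3sW/\epsilon$. Thus $y\ge(1-\epsilon)x-3sW/\epsilon$ in all cases. The claim follows from (6) and $\Lambda\le W$. ∎

**Theorem 4.2** *Let $S$ consist of independent reversible connections with rates at most $s$. For all $T\ge1$, $0<p\le\frac12$ and $0<\epsilon\le1$,*
$$C_p(S)\le\Phi^*(S)\le(1+\epsilon)\,C_p(S)+O(\epsilon^{-7}s\,\kappa\log2\kappa).$$

*Proof.* If $\Pr[M(S)>\Phi^*(S)]>p$, Lemma 3.4 gives tilts that are feasible for (1) and have value above $\Phi^*(S)$. This proves the first inequality.

For the second, apply Lemma 4.1 with $\rho=1$ and with $\epsilon/26$ in place of $\epsilon$. Use $\Phi^*\le\Phi$ and $K=O(\kappa/\epsilon)$. ∎

For fixed $\epsilon$, the additive term is optimal up to the factor $\log2\kappa$.

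**Proposition 4.3** *Whenever $\kappa$ exceeds an absolute constant, there is a set $S$ of two-state connections with rates in $\{0,1\}$ such that $C_p(S)=0$ and $\Phi^*(S)=\Omega(\kappa)$.*

*Proof.* Take one connection of each of the $r$ types in Theorem 2.1, but with $q_k=N_k^{-2}$. Some connection is ever on with probability at most $\sum_k(1+N_k)q_k\le p$. So $C_p(S)=0$.

Let $\nu_k$ be the tilt that is certainly on, diluted by $\eta$. By convexity, $H_t(\nu_k)\le2\eta(1-f_k)^t\ln N_k$. Fix $t<T$, and write $b=\ln(T/(t+1))$ and $y_k=f_k(t+1)$. Then $\ln N_k=b+\ln y_k$.

The numbers $\ln N_k$ grow geometrically, so those with $y_k\le1$ sum to at most $2b$. For the other $k$, we have $(1-f_k)^t\le e^{1-y_k}$, and $y_k$ at least doubles with each $k$. Hence $\sum_kH_t(\nu_k)=O(\eta(b+1))$. For a small absolute constant $\eta$, these tilts are feasible for (1), and their value is at least $\eta r$. ∎

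## 5 Bin Packing and Knapsack

We now allow any delay $D$. Throughout, the connections are reversible with rates at most $s$, and in the proofs $\epsilon\le\frac1{26}$. We first refine the reduction of Section 3.2, so that it loses only a factor $1+O(\epsilon)$.

**Lemma 5.1** *There are a set $\mathcal L$ of $R=O(\epsilon^{-2})$ block lengths, each $O(1+D/\epsilon)$, and an integer $\rho=O(\epsilon^{-4})$, such that for all $S$ and $y\ge0$,*
$$\Pr[M_D(S)>(1+\epsilon)(1+2\epsilon)y]\le\rho\,\max_{\ell\in\mathcal L}\Pr[M^\ell(S)>y].$$

*Proof.* Let $L=\max\{1,\lceil D/\epsilon\rceil\}$ and $g=\max\{1,\lfloor\epsilon D\rfloor\}$, so that $L/g=O(\epsilon^{-2})$.

An interval of length at least $2L$ splits into pieces $J$ with $L\le|J|<2L$, and each piece has $|J|+D\le(1+\epsilon)|J|$. So, losing a factor $1+\epsilon$, we may restrict the maximum defining $M_D$ to intervals shorter than $2L$.

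Extend each such interval to the smallest interval $(a,b]$ whose endpoints are multiples of $g$ or equal to $T$. Its length grows by at most $2(g-1)\le2\epsilon D$. This loses a further factor $1+2\epsilon$.

Only $O(L/g)$ of the resulting intervals end at $T$, and we let each form a family by itself. The others have lengths $ig$ with $i=O(L/g)$, and those of length $ig$ lie in $i$ families of consecutive blocks. Let $\mathcal L$ be the set of lengths that occur, and let $\rho$ be the number of families. By stationarity, the maximum over a family of blocks of length $\ell$ is stochastically dominated by $M^\ell(S)$. A union bound completes the proof. ∎

For each $\ell\in\mathcal L$, let $\Phi^\ell$ and $\beta^\ell_\lambda$ refer to the $\ell$-block versions, with the scales for this $\epsilon$ and $\rho$. Let $K$ and $W$ have their values for horizon $T$, which bound their values for shorter horizons. Put
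$$c=\frac{1+6sW/\epsilon}{1-13\epsilon}.$$
A *profile* chooses, for each $\ell\in\mathcal L$, a vector $\lambda^\ell\ge0$ whose entries are multiples of $\epsilon c/K$ and sum to at most $(1+\epsilon)c$. The number of profiles is
$$N\le\big(e(2+1/\epsilon)\big)^{KR}=2^{\mathrm{poly}(1/\epsilon)\kappa}.$$
A profile imposes $R$ linear constraints on a set $S$, all with coefficients in $[0,s]$:
$$\beta^\ell_{\lambda^\ell}(S)\le(1+\epsilon)c-|\lambda^\ell|\qquad(\ell\in\mathcal L).\tag{7}$$

**Lemma 5.2** *Every set that fits in capacity 1 satisfies (7) for some profile. Every set that satisfies (7) for some profile, up to an additive $2Rs$, fits in capacity $1+O(\epsilon)+O(\epsilon^{-7}s\kappa\log2\kappa)$.*

*Proof.* If $S$ fits in capacity 1, then $\Pr[M^\ell(S)>1]\le p$ for every $\ell$. Lemma 4.1 gives $\Phi^\ell(S)\le c$. Take a minimizing $\lambda^\ell$ in Proposition 2.3, and round its entries up to multiples of $\epsilon c/K$. This adds at most $\epsilon c$ to $|\lambda^\ell|$ and increases no effective bandwidth. So (7) holds.

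Conversely, the relaxed constraints and Proposition 2.3 give $\Phi^\ell(S)\le y$ for all $\ell$, where $y=(1+\epsilon)c+2Rs$. By Lemma 4.1, $\Pr[M^\ell(S)>y]\le p/\rho$. By Lemma 5.1, $S$ fits in capacity $(1+\epsilon)(1+2\epsilon)y$. ∎

After rescaling $\epsilon$ by a constant, the capacity in this lemma becomes
$$c_\epsilon=1+\epsilon+O(\epsilon^{-7}s\,\kappa\log2\kappa).$$
In particular, $c_\epsilon=1+O(\epsilon)$ when $s\le\epsilon^8/(\kappa\log2\kappa)$.

**Theorem 5.3** *Fix $0<\epsilon\le1$. Suppose that a set of reversible connections with rates at most $s$ can be packed into $B^*$ links of capacity 1. In polynomial time we can pack it into $B^*+2^{\mathrm{poly}(1/\epsilon)\kappa}$ links of capacity $c_\epsilon$, with the same $T$, $D$ and $p$.*

*Proof.* We write a linear program. For each profile $\phi$, the variable $y_\phi\ge0$ counts the links that use $\phi$, and $x_{j\phi}\ge0$ is the fraction of connection $j$ sent to these links. We require $\sum_\phi x_{j\phi}=1$. For each $\phi$ we impose (7), with connection $j$ weighted by $x_{j\phi}$ and the right side multiplied by $y_\phi$. We minimize $\sum_\phi y_\phi$. The program has polynomial size, and by Lemma 5.2 its value is at most $B^*$.

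Open $\lfloor y_\phi\rfloor+1$ links with profile $\phi$, and spread each $x_{j\phi}$ evenly among them. This gives a fractional assignment to at most $B^*+N$ links, each satisfying its $R$ constraints.

We round it by a standard iteration, as in [2, 19]. Fix every variable that equals 0 or 1. Drop the constraints of every link with at most $2R$ fractional variables. Move to a vertex of the remaining system, and repeat.

To see that this makes progress, suppose that a vertex has $F>0$ unfixed variables, all fractional, and that no link can be dropped. Let these variables involve $n'$ connections, and let $m'$ links still have constraints. Each of these connections has at least two of the variables, so $n'\le F/2$. Each of these links has more than $2R$ of them, so $Rm'<F/2$. But a vertex requires $F\le n'+Rm'$, a contradiction.

Once the constraints of a link are dropped, their left sides grow by at most $2Rs$. Lemma 5.2 now applies to every link. ∎

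The additional links can be avoided at a cost in time. Require the $y_\phi$ to be integers, add the constraints $x_{j\phi}\le y_\phi$, and open exactly $y_\phi$ links with profile $\phi$. Lenstra's algorithm [18] solves this mixed program in time $2^{\mathrm{poly}(N)}$ times a polynomial, which is quasi-polynomial in $T$. The packing then uses at most $B^*$ links.

**Theorem 5.4** *Fix $0<\epsilon\le1$. Given reversible connections with rates at most $s$, we can find in polynomial time a set that fits in capacity $c_\epsilon$ and is at least as valuable as every set that fits in capacity 1, with the same $T$, $D$ and $p$.*

*Proof.* For each profile, maximize the value of a fractional set subject to (7). By Lemma 5.2, the best of these programs has value at least the optimum. An optimal vertex of that program has at most $R$ fractional coordinates. Round them up. The value does not decrease, and each constraint is exceeded by at most $Rs$. Apply Lemma 5.2 again. ∎

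## References

[1] D. Alemán Espinosa, N. Garg, S. Ibrahimpur, N. Olver, C. Swamy, "Stochastic load balancing with machine reservations," arXiv:2607.25183, 2026.

[2] J. Beck, T. Fiala, "'Integer-making' theorems," *Discrete Appl. Math.*, 3(1981).

[3] I. Benjamini, O. Häggström, Y. Peres, J. Steif, "Which properties of a random sequence are dynamically sensitive?" *Ann. Probab.*, 31(2003).

[4] I. Benjamini, R. Pemantle, Y. Peres, "Martin capacity for Markov chains," *Ann. Probab.*, 23(1995).

[5] D. Botvich, N. Duffield, "Large deviations, the shape of the loss curve, and economies of scale in large multiplexers," *Queueing Systems*, 20(1995).

[6] M. Bramson, "Maximal displacement of branching Brownian motion," *Comm. Pure Appl. Math.*, 31(1978).

[7] B. Derrida, "A generalization of the random energy model which includes correlations between energies," *J. Physique Lett.*, 46(1985).

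[8] F. Eberle, A. Gupta, N. Megow, B. Moseley, R. Zhou, "Configuration balancing for stochastic requests," *Proc. IPCO*, 2023.

[9] A. Elwalid, D. Mitra, "Effective bandwidth of general Markovian traffic sources and admission control of high speed networks," *IEEE/ACM Trans. Networking*, 1(1993).

[10] A. Goel, P. Indyk, "Stochastic load balancing and related problems," *Proc. 40th IEEE FOCS*, 1999.

[11] M. Grötschel, L. Lovász, A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[12] A. Gupta, A. Kumar, V. Nagarajan, X. Shen, "Stochastic load balancing on unrelated machines," arXiv:1904.07271.

[13] A. Gupta, A. Kumar, V. Nagarajan, X. Shen, "Stochastic makespan minimization in structured set systems," arXiv:2002.11153.

[14] J. Hoffmann-Jørgensen, "Sums of independent Banach space valued random variables," *Studia Math.*, 52(1974).

[15] J.Y. Hui, "Resource allocation for broadband networks," *IEEE J. Selected Areas in Comm.*, 6(1988).

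[16] F.P. Kelly, "Notes on effective bandwidths," in *Stochastic Networks: Theory and Applications*, Oxford University Press, 1996.

[17] J. Kleinberg, Y. Rabani, É. Tardos, "Allocating bandwidth for bursty connections," *Proc. 29th ACM STOC*, 1997; *SIAM J. Comput.*, 30(2000).

[18] H.W. Lenstra, Jr., "Integer programming with a fixed number of variables," *Math. Oper. Res.*, 8(1983).

[19] J.K. Lenstra, D.B. Shmoys, É. Tardos, "Approximation algorithms for scheduling unrelated parallel machines," *Math. Programming*, 46(1990).

[20] J. Li, W. Yuan, "Stochastic combinatorial optimization via Poisson approximation," *Proc. 45th ACM STOC*, 2013.

[21] S. Sandeep, "Almost optimal inapproximability of multidimensional packing problems," *Proc. 62nd IEEE FOCS*, 2021.

[22] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publ. Math. IHÉS*, 81(1995).

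[23] D. Tse, R. Gallager, J. Tsitsiklis, "Statistical multiplexing of multiple time-scale Markov streams," *IEEE J. Selected Areas in Comm.*, 13(1995).
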